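# Universal Portfolios with a Fixed Fee per Trade

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the growth rate of the best constant rebalanced portfolio can be kept by an investor who pays a fee whenever he trades. Let the price relatives of $m$ stocks on any one day differ by at most a factor $e^{\epsilon}$, $0<\epsilon\le1$. The market sequence is fixed in advance and is otherwise arbitrary. Let wealth be multiplied by $e^{-c}$ on each day with a trade. Let $\Lambda$ be the least worst-case loss of growth rate, over randomized nonanticipating strategies, relative to Cover's frictionless target $S_n^*$. We show that, up to factors depending only on $m$,

$$\Lambda\asymp\min\Big\{c,\ \ \epsilon^2\sqrt c\,\ln(2+c/\epsilon^4)+c\epsilon,\ \ \epsilon^2\Big\}.$$

Independent identically distributed markets of known distribution cost at most $\epsilon^2\sqrt c$, so the familiar square root law for fixed fees fails on arbitrary sequences. The best deterministic strategy loses $(1+o(1))\min\{c,\epsilon^2/8\}$ as $\epsilon\to0$, which is what one loses by trading every day or never.

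For fixed $m$ and $\epsilon\to0$, we also show that trading on a fraction $(1+o(1))\,\epsilon/4$ of the days is necessary and sufficient to lose only $o(\epsilon^2)$ before fees. A deterministic strategy needs a fraction $1-o(1)$.

## 1 Introduction.

We study an investor who wishes to keep up with the best constant rebalanced portfolio on every market sequence, and who is charged each time he trades.

Let $x_t\in(0,\infty)^m$, $m\ge2$, be the vector of price relatives on day $t$, and let $B$ be the simplex of portfolios. Write

$$S_n(b)=\prod_{t=1}^n b\cdot x_t,\qquad S_n^*=\max_{b\in B}S_n(b).$$

Cover (1991) constructed a nonanticipating portfolio with the same exponential growth rate as $S_n^*$. It trades daily. In his concluding remarks he suggested that a real investor should wait until his holdings have drifted far from the recommended portfolio, and should trade when the improvement outweighs the logarithmic cost of the transaction. We ask how well this rule, or any other, can do.

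The *range* of a positive vector $x$ is $\ln(\max_jx_j/\min_jx_j)$. Throughout, each $x_t$ has range at most $\epsilon$, where $0<\epsilon\le1$ is known. A portfolio $h$ that is left alone during a day with vector $x$ becomes

$$h\circ x=\big(h_jx_j/(h\cdot x)\big)_{j=1}^m .$$

A *strategy* chooses $b_t\in B$ as a function of $x_1,\dots,x_{t-1}$ and a private random variable $\omega$. The market sequence does not depend on $\omega$. Day $t$ is a *trading day* if $t=1$ or $b_t\ne b_{t-1}\circ x_{t-1}$. Let $T_n$ count the trading days, and let $S_n=\prod_{t\le n}b_t\cdot x_t$. With a fee $c>0$, the investor ends with wealth $e^{-cT_n}S_n$. Define

$$R_n=\inf_{\text{strategies}}\ \sup_{x_1,\dots,x_n}E\Big[\ln\frac{S_n^*}{S_n}+cT_n\Big],\qquad \Lambda(\epsilon,c)=\lim_{n\to\infty}\frac{R_n}{n}.\tag{1}$$

Running two strategies in succession shows that $R_n$ is subadditive, so the limit exists. Let $\Lambda_{\rm det}$ be the same quantity for deterministic strategies.

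Buying and holding loses at most $\epsilon^2/8$ per day, so this is the amount at stake. Trading daily loses at most $c$. We will see that, as $\epsilon\to0$,

$$\Lambda_{\rm det}\sim\min\{c,\ \epsilon^2/8\}.\tag{2}$$

Thus no deterministic rule of the kind Cover suggested improves on these two extremes, to first order, in the worst case.

A randomized strategy does much better. Put $\lambda=\ln(2+c/\epsilon^4)$. We will show, for fixed $m$ and all $\epsilon\le1$ and $c>0$, that

$$\Lambda\asymp\min\{c,\ \epsilon^2\sqrt c\,\lambda+c\epsilon,\ \epsilon^2\}.\tag{3}$$

For the larger fees we also find the constant. As $\epsilon\to0$,

$$\Lambda\sim c\epsilon/4\qquad\text{if }\ \epsilon^2\ln^2(1/\epsilon)\ll c\le\epsilon/2 .\tag{4}$$

The fee at which trading ceases to help is therefore about $\epsilon/2$ with randomization and about $\epsilon^2/8$ without it.

Without fees, the exact minimax ratio to $S_n^*$ was found by Ordentlich and Cover (1998). Universal portfolios with proportional commissions were developed by Blum and Kalai (1999), Iyengar (2005), and Kozat and Singer (2011). In those works the competing strategies pay commissions too. Here the target remains $S_n^*$, so the loss measures the cost of the fee itself.

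Our fee is that of Morton and Pliska (1995). For Brownian prices, Atkinson and Wilmott (1995) found a no-trade region of width of order $c^{1/4}$ and a loss of order $c^{1/2}$. Altarovici, Muhle-Karbe and Soner (2015) proved expansions with these exponents for a fixed cash fee. Palczewski and Stettner (2008) proved that optimal strategies exist in Markov markets. Bank and Dolinsky (2019) showed that, under conditional full support, fixed fees reduce the superhedging of convex claims to buying and holding, a result in the spirit of (2). We know of no earlier determination of the rate (1).

Several of our tools are borrowed. Following a moving distribution with few random switches is a device of on-line learning; see Blum and Burch (2000) and Kalai and Vempala (2005). Drawing one level of a multilevel sum and dividing by its probability is as in Rhee and Glynn (2015). The dyadic treatment of a running sum was suggested by the counter of Dwork, Naor, Pitassi and Rothblum (2010). Our lower bounds use shadow prices, as in Kusuoka (1995) and Kallsen and Muhle-Karbe (2010).

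The lower bounds are in Section 5, the strategy is in Section 6, and the two are combined in Section 7. Section 9 replaces the fee by a limit on the number of trades.

## 2 Elementary Bounds.

We write $|\cdot|$ for the Euclidean norm. Logarithms and products of vectors are taken coordinatewise. Note that $(h\circ x)\circ x'=h\circ(xx')$.

**Lemma 1.** *Let $b,h\in B$, and let $x$ have range at most $r$. Then*

$$0\le\ln(b\cdot x)-b\cdot\ln x\le r^2/8,\tag{5}$$

$$\tfrac12\|b\circ x-b\|_1\le r/4,\qquad |(b\circ x)_j-b_j|\le(e^r-1)b_j .\tag{6}$$

*If $r\le1$, then also*

$$\frac{(h-b)\cdot x}{b\cdot x}-r^2\|h-b\|_1^2\ \le\ \ln\frac{h\cdot x}{b\cdot x}\ \le\ r\|h-b\|_1 .\tag{7}$$

**Proof:** Jensen's inequality and Hoeffding's lemma give (5). The middle expression in (5) is the relative entropy $D(b\,\|\,b\circ x)$, so Pinsker's inequality gives the first part of (6). The second part holds because $e^{-r}\le x_j/(b\cdot x)\le e^r$.

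For (7), scale $x$ so that $b\cdot x=1$, and put $s=(h-b)\cdot x$. Since $\max_j x_j-\min_j x_j\le e^r-1\le2r$, we have $|s|\le r\|h-b\|_1$. Also $1+s\ge e^{-1}$, and on this interval $s-s^2\le\ln(1+s)\le s$. □

**Proposition 1** (*Trading always or never*)**:**

$$\Lambda\le\Lambda_{\rm det}\le\min\{c,\epsilon^2/8\}.$$

**Proof:** Cover's portfolio has $S_n\ge S_n^*/(n+1)^{m-1}$ on every sequence (Cover and Ordentlich, 1996), and $T_n\le n$. By (5), the best single stock earns at least $e^{-n\epsilon^2/8}S_n^*$. Buying and holding equal amounts of all stocks earns at least $1/m$ of this, with $T_n=1$. □

Neither the known horizon nor the expectation in (1) is essential.

**Proposition 2** (*Almost sure attainment*)**:** There is a single strategy such that, on each infinite market sequence,

$$\limsup_{n\to\infty}\frac1n\Big[\ln\frac{S_n^*}{S_n}+cT_n\Big]\le\Lambda\quad\text{with probability one.}$$

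**Proof:** Use consecutive blocks of lengths $1,2,3,\dots$. On block $i$ run, with fresh randomness, a strategy whose expected loss is at most $R_i+1$. The total loss is at most the sum of the block losses. These are independent and of size $O(i)$, so Kolmogorov's strong law applies with normalization $1+2+\dots+i$. An unfinished block contributes $O(\sqrt n)$. □

## 3 Why a Lottery Helps.

This section is motivation only. The fee does not depend on the size of a trade. So we may replace a correction of size $\delta$ by one of size $\delta/\pi$, made with probability $\pi$. The mean holdings are unchanged, and the expected fee falls to $\pi c$. By (7), the added variance costs about $\epsilon^2\delta^2/\pi$ per day.

If prices move like a random walk, a displacement of size $\delta$ occurs about once in $\delta^2/\epsilon^2$ days. Attending to displacements of that size then costs about

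$$\pi c\,\epsilon^2/\delta^2+\epsilon^2\delta^2/\pi$$

per day. The minimum is at $\pi=\delta^2/\sqrt c$, and its value $2\epsilon^2\sqrt c$ does not depend on $\delta$. An independent market requires only the scale $\delta=c^{1/4}$, where $\pi=1$. An arbitrary market can reward rebalancing at every dyadic scale from $\epsilon$ to $c^{1/4}$. This is the source of the logarithm.

Two difficulties remain. Below $\delta=\sqrt c$ the magnified correction leaves the simplex. There we hold a single random stock, which needs no rebalancing, and switch it occasionally. This costs $c\epsilon/4$. Also, a trending market produces displacements much more often than a random walk does. We lean slightly toward recent winners at each scale, so that the trend pays for the additional trades.

## 4 Preliminaries.

We first reduce the problem to following a known portfolio with no very small positive weights.

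**Definition:** For $0<\beta\le1/m$, let $B_\beta$ be the set of portfolios each of whose coordinates is either $0$ or at least $\beta$.

Put $k=\lceil\sqrt n\rceil$, and divide the $n$ days into at most $k$ consecutive *epochs* $I_i$ of at most $k$ days each.

**Lemma 2.** *One can draw a target $b^{(i)}\in B_\beta$ at the start of each epoch, from a distribution depending only on past prices, so that, uniformly over market sequences,*

$$E\sum_i\sum_{t\in I_i}\ln(b^{(i)}\cdot x_t)\ge\ln S_n^*-4m^2\beta^2\epsilon^2n-o(n).$$

**Proof:** Let $b^*$ achieve $S_n^*$. Transfer all its weights smaller than $\beta$ to a largest coordinate. This gives $b'\in B_\beta$ with $\|b'-b^*\|_1\le2m\beta$. The support of $b'$ lies in that of $b^*$, so optimality of $b^*$ gives

$$\sum_t\frac{(b'-b^*)\cdot x_t}{b^*\cdot x_t}=0 .$$

By (7), $\ln S_n(b')\ge\ln S_n^*-4m^2\beta^2\epsilon^2n$.

Choose $Q\subset B_\beta$, with at most $(n+1)^m$ points, that comes within $\ell_1$ distance $m/n$ of every point of $B_\beta$. By (7), replacing $b'$ by a nearby point of $Q$ loses at most $m$ more.

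In epoch $i$ give $b\in Q$ the payoff $\sum_{t\in I_i}\ln(b\cdot x_t/\min_jx_{tj})\in[0,k]$. Over at most $k$ rounds with such payoffs, sampling by exponential weights has expected total payoff within $k\sqrt{(k/2)\ln|Q|}$ of that of the best point of $Q$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This is $o(n)$. □

## 5 Lower Bounds for Two Assets.

In this section

$$x_t=(e^{z_t},e^{-z_t}),\qquad|z_t|\le\epsilon/2 .$$

If $m>2$, the other stocks are copies of the second, so all the bounds hold for every $m$. Describe a portfolio $h$ by its *position* $u=2h_1-1\in[-1,1]$, and let $u_t$ be the position on day $t$. Put

$$f(z)=\ln\cosh z,\qquad g(u,z)=f(z)+\ln(1+u\tanh z),\qquad\phi(u,z)=\frac{u+\tanh z}{1+u\tanh z}.$$

A move $z$ gives log return $g(u,z)$ and carries the position to $\phi(u,z)$. We will use the identities

$$\partial_zg=\phi,\qquad\partial_z\phi=1-\phi^2,\qquad\phi(\tanh\theta,z)=\tanh(\theta+z),$$

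$$g(u,z+z')=g(u,z)+g(\phi(u,z),z').\tag{8}$$

The trading days divide time into $T_n$ *holding periods*. A holding period with initial position $u$ and total move $z$ has log return $g(u,z)$. Rebalancing daily to $u=0$ shows that

$$\ln S_n^*\ge\sum_{t=1}^nf(z_t).\tag{9}$$

**Proposition 3** (*Deterministic strategies*)**:** For every deterministic strategy there is a sequence on which

$$\ln(S_n^*/S_n)\ge(n-T_n)\ln\cosh(\epsilon/2).$$

Hence $\Lambda_{\rm det}\ge\min\{c,\ln\cosh(\epsilon/2)\}$.

**Proof:** Let $a=\epsilon/2$. Take $z_t=-a$ if $u_t\ge0$, and $z_t=a$ otherwise. A holding period that starts with $|u|=1$ loses money. In any other holding period write the position as $\tanh\theta$. Each day replaces $|\theta|$ by $\big||\theta|-a\big|$, so $|\theta_{\rm end}|\le\max\{|\theta_{\rm start}|,a\}$. The log return is $f(\theta_{\rm end})-f(\theta_{\rm start})\le f(a)$. Thus $\ln S_n\le T_nf(a)$, while $\ln S_n^*\ge nf(a)$. □

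With Proposition 1, this proves (2). To bound randomized strategies, we average over a random market independent of $\omega$. The investor may know its law. For a fair sign $\xi$ we will use

$$E\,g(u,a\xi)=f(a)+\tfrac12\ln(1-u^2\tanh^2a)\le f(a)-\tfrac12u^2\tanh^2a .\tag{10}$$

**Proposition 4** (*Coin tossing*)**:** For all $c$, $\Lambda\ge\min\{c,\epsilon^4/320\}$. If $\epsilon^4\le c\le1$, then $\Lambda\ge\epsilon^2\sqrt c/7000$.

**Proof:** Let $a=\epsilon/2$ and $z_t=a\xi_t$, with independent fair signs $\xi_t$. By (9) and (10), the expected loss is at least $E[\frac12\tanh^2a\sum_tu_t^2+cT_n]$. For any $k\ge1$, the quantity in brackets is at least

$$\sum_{t=1}^{n-k}\Big[\tfrac14(u_t^2+u_{t+k}^2)\tanh^2a+\frac ck\,\#\{\text{trading days among }t+1,\dots,t+k\}\Big].$$

If none of these $k$ days is a trading day, then $u_{t+k}=\phi(u_t,A)$ with $A=z_t+\dots+z_{t+k-1}$. One of $|u_t|,|u_{t+k}|$ is then at least $\tanh(|A|/2)$. Therefore

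$$\Lambda\ge E\min\big\{c/k,\ \tfrac14\tanh^2a\,\tanh^2(A/2)\big\}.$$

Taking $k=1$ gives the first claim. For the second take $k=\lceil\sqrt c/\epsilon^2\rceil$, so that $c/k\ge\epsilon^2\sqrt c/2$. By the Paley–Zygmund inequality, $|A|\ge a\sqrt k/2\ge c^{1/4}/4$ with probability at least $3/16$, and the claim follows. □

The next two bounds use dependent markets.

**Theorem 1.** *If $c\le\epsilon/2$, then $\Lambda\ge\dfrac c2\tanh\dfrac\epsilon2$.*

**Proof:** Let $a=\epsilon/2$ and $z_t=a\xi_t$. Here $\xi_0,\xi_1,\dots$ is a Markov chain of signs that reverses at each step with probability

$$r=\frac{\tanh a}{\tanh a+\tanh(a-c)} .$$

Define shadow moves $z_t'=z_t-\frac c2(\xi_t-\xi_{t-1})$. Then $z_t'=a\xi_{t-1}$ if the sign persists, and $z_t'=-(a-c)\xi_{t-1}$ if it reverses. By the choice of $r$, $\tanh z_t'$ has conditional mean zero given the past.

Over any interval, the sums of the $z_t$ and of the $z_t'$ differ by at most $c$. Since $|\partial_zg|\le1$, a holding period earns at most $c$ more than its initial position would have earned on the shadow moves. By (8), there are therefore positions $u_t'$, determined by $\omega,\xi_0,\dots,\xi_{t-1}$, with

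$$\ln S_n-cT_n\le\sum_tg(u_t',z_t')\le\sum_t\big[f(z_t')+u_t'\tanh z_t'\big].$$

The right side has mean $n[(1-r)f(a)+rf(a-c)]$. By (9) and the concavity of $\tanh$ on $[0,a]$,

$$\Lambda\ge r\int_{a-c}^a\tanh z\,dz\ge rc\,\frac{\tanh a+\tanh(a-c)}2=\frac c2\tanh a.\qquad\square$$

**Theorem 2.** *If $\epsilon^4\le c\le\epsilon/2$, then*

$$\Lambda\ge\epsilon^2\sqrt c\,\Big(\frac{\ln(c/\epsilon^4)}{2700}-3\Big).$$

**Remarks:** We add to a random walk $L$ weak disturbances that die out on different time scales. Daily rebalancing profits from all $L$. A single holding period can profit substantially only from the few whose time scale is near its own length.

**Proof:** Put $a=\epsilon/4$ and $q=\sqrt c/8$, so that $q/a^2\ge2$. Let $K=4^L$ be the largest power of $4$ with

$$Ka^2\le q .\tag{11}$$

*The market.* Let $\xi_1,\xi_2,\dots$ be independent fair signs. Fix $1\le l\le L$, and write $k=4^l$ and $\kappa=2^{-l}$. For $t=ik+s$ with $0\le s\le k$, set

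$$Y_t^l=\kappa^{-1}\Big(1-\frac sk\Big)\sin w,\qquad w=\kappa(\xi_{ik+1}+\dots+\xi_{ik+s}).$$

At a multiple of $k$, both readings of this formula give $0$. For $0\le s<k$, the addition formula for the sine gives $Y^l_{t+1}-Y^l_t=\gamma^l_t\xi_{t+1}+\mu^l_t$, where

$$\gamma_t^l=\Big(1-\frac{s+1}k\Big)\frac{\sin\kappa}\kappa\cos w,\qquad
\mu_t^l=-\frac{\sin w}\kappa\Big[\frac1k+\Big(1-\frac{s+1}k\Big)(1-\cos\kappa)\Big].$$

Thus

$$|Y_t^l|\le2^l,\qquad|\gamma_t^l|\le1,\qquad|\mu_t^l|\le\tfrac32\,2^{-l}.\tag{12}$$

Moreover $E\cos w=\cos^s\kappa\ge\frac12$ and $(\sin\kappa)/\kappa\ge0.95$. The average of $1-(s+1)/k$ over $0\le s<k$ is at least $3/8$. So the average of $E\gamma_t^l$ over such a block is at least $1/6$.

Define the market by

$$N_t=qa\sum_{l=1}^LY_t^l,\qquad z_t=a\xi_t+N_t-N_{t-1}.$$

Since $a\ge c/2=32q^2$, (11) gives $4^{L+5}\le q^{-3}$. Hence $q(L+2)\le3q\log_4(1/q)<1$. By (12), $|z_t|\le2a=\epsilon/2$, as required.

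*The target.* Let $n$ be a multiple of $K$. By convexity, $f(z_t)\ge f(a)+\xi_t(N_t-N_{t-1})\tanh a$. Using (9) and $\tanh a\ge0.979a$, we get

$$E\ln S_n^*\ge n\Big[f(a)+\frac{qaL\tanh a}6\Big]\ge n\Big[f(a)+\frac{qa^2L}7\Big].\tag{13}$$

*The investor.* Time $t$ means the close of day $t$. Let $\mathcal F_t$ be generated by $\omega,\xi_1,\dots,\xi_t$. Cut $[0,n]$ just before each trading day and at each multiple of $K$. The cuts are stopping times, and there are at most $T_n+n/K$ pieces.

Consider a piece $[\sigma,\tau]$ with initial position $u$. Through (14), expectations are conditional on $\mathcal F_\sigma$. Put

$$H=E(\tau-\sigma),\quad A_t=a(\xi_{\sigma+1}+\dots+\xi_t),\quad u_t'=\phi(u,A_t),\quad\Delta=N_\tau-N_\sigma .$$

We have $\tau-\sigma\le K$ and $|u_t'-u|\le|A_t|$. Since $\partial_z^2g\le1$, the log return of the piece satisfies

$$g(u,A_\tau+\Delta)\le g(u,A_\tau)+u\Delta+|A_\tau\Delta|+\tfrac12\Delta^2 .$$

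We bound the terms in turn.

(i) By (8), $g(u,A_\tau)=\sum_{t=\sigma}^{\tau-1}g(u_t',a\xi_{t+1})$. Also $(u_t')^2\ge u^2/2-A_t^2$ and $E\sum_{t=\sigma}^{\sigma+K-1}A_t^2\le a^2K^2/2$. So (10) and (11) give

$$E\,g(u,A_\tau)\le Hf(a)-\tfrac14u^2H\tanh^2a+\tfrac14q^2 .$$

(ii) By (12) and optional stopping,

$$|E(Y_\tau^l-Y_\sigma^l)|\le\min\{2^{l+1},\ \tfrac32\,2^{-l}H\}.$$

Use the first bound when $2^l\le\sqrt H$ and the second otherwise. The two geometric series sum to at most $4\sqrt H$ and $3\sqrt H$. Hence, however large $L$ is,

$$u\,E\Delta\le7qa|u|\sqrt H\le\tfrac14u^2H\tanh^2a+\frac{49q^2a^2}{\tanh^2a}\le\tfrac14u^2H\tanh^2a+52q^2 .$$

(iii) By (11) and (12), $|\Delta|\le4qa\sqrt K\le4q^{3/2}$ and $E|A_\tau|\le a\sqrt K\le\sqrt q$. Since $q\le1/8$, the last two terms have total mean at most $4q^2+8q^3\le5q^2$.

Adding these bounds and recalling that $c=64q^2$, we find

$$E\,g(u,A_\tau+\Delta)\le Hf(a)+c .\tag{14}$$

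Summing over the pieces and taking full expectations gives

$$E\ln S_n\le nf(a)+c\,ET_n+cn/K .$$

By maximality, $K>q/(4a^2)$. Therefore $c/K<256qa^2$ and $L\ge\frac13\ln(c/\epsilon^4)-\frac12$. Comparison with (13) yields $\Lambda\ge qa^2(L/7-256)$. Since $qa^2=\epsilon^2\sqrt c/128$, the theorem follows. □

## 6 The Ladder Portfolio.

We now construct a strategy that follows a given target $b$. In this section we assume

$$\epsilon^4<c\le\min\{\epsilon,\ 10^{-8},\ m^{-4}\},\qquad\beta=c^{1/4},\qquad b\in B_\beta .\tag{15}$$

Discard the stocks with $b_j=0$. All vectors below are indexed by the remaining stocks.

**Scales.** Put

$$\delta_0=\max\{\epsilon,11\sqrt c\},\qquad\delta_l=2^l\delta_0,\qquad\alpha=4\sqrt c .$$

Let $L$ be the least integer with $\sum_{l=0}^L\delta_l^2\ge\sqrt c$. By (15), $L\ge1$. Define probabilities

$$\pi_l=\delta_l^2/\sqrt c\quad(0\le l<L),\qquad\pi_L=1-\sum_{l<L}\pi_l .$$

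Then $0<\pi_L\le\delta_L^2/\sqrt c$ and $\delta_L<2c^{1/4}\le0.02$. From $2^L=\delta_L/\delta_0$ we get $L\le2\lambda$ and $L\le\ln(1/c)$. The latter, with $c\le10^{-8}$, gives

$$\alpha L\le\beta .\tag{16}$$

**Clocks.** Let $y_t$ be $\ln x_t$ with the average of its coordinates subtracted from each coordinate. Then $|y_t|^2\le m\epsilon^2/4$. For $1\le l\le L$, start with $U_0^l=0$ and proceed as follows.

- Level $l$ *fires* at time $t\ge1$ if $|U_{t-1}^l+y_t|\ge\delta_l$.
- Time $t$ is an *$l$-time* if $t=0$ or some level $k\ge l$ fires at $t$.
- Set $U_t^l=0$ at an $l$-time, and $U_t^l=U_{t-1}^l+y_t$ otherwise.

Thus $|U_t^l|<\delta_l$ always. Every time is declared to be a $0$-time. The *tilt* is

$$v_t=\alpha\sum_{l=1}^LU_t^l .$$

Its coordinates sum to zero, and $|v_t|\le2\alpha\delta_L\le\alpha$.

**Managers.** There are $L+1$ managers. Manager $l$ proposes $h_t^l$ for day $t+1$, and the proposals are computed in the order $l=L,L-1,\dots,0$. If $t$ is not an $l$-time, he does not trade, so $h_t^l=h_{t-1}^l\circ x_t$. At an $l$-time he chooses $h_t^l$ to satisfy

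$$\sum_{k=l}^L\pi_k(h_t^k-b)=v_t .\tag{17}$$

Each manager thus cancels the average error of the slower managers above him. The coordinates of $h_t^l$ sum to one. The next lemma shows that they are nonnegative.

**Lemma 3.** *For all $l,t,j$,*

$$|h_{tj}^l-b_j|\le\frac{11\sqrt c}{\delta_l}\,b_j\le b_j .$$

**Proof:** For $l\ge1$, the product of the market vectors since the last $l$-time has range at most $\sqrt2\,|U_t^l|<\sqrt2\,\delta_l$. By (6) and $\delta_l\le0.02$, any portfolio held over that interval changes in each coordinate by a fraction at most $1.5\delta_l$.

We use downward induction on $l$. At an $L$-time, $v_t=0$ and $h_t^L=b$. Until the next $L$-time the relative error is at most $1.5\delta_L\le6\sqrt c/\delta_L$.

Now let $l<L$, and assume the lemma for all $k>l$. In particular $0\le h^k\le2b$ for those $k$. Let $t$ be an $l$-time, and let $s\le t$ be the last $(l+1)$-time. Subtracting the two instances of (17) gives

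$$\pi_l(h_t^l-b)=v_t-v_s-\sum_{k>l}\pi_k(h_t^k-h_s^k).$$

No manager $k>l$ trades in $(s,t]$, so $|h_{tj}^k-h_{sj}^k|\le3\delta_{l+1}b_j=6\delta_lb_j$. Also $v_t-v_s=\alpha(L-l)U_t^{l+1}$. By (16), its $j$th coordinate is at most $2\delta_l\beta\le2\delta_lb_j$ in absolute value. Hence

$$|h_{tj}^l-b_j|\le\frac{8\delta_l}{\pi_l}\,b_j=\frac{8\sqrt c}{\delta_l}\,b_j .$$

This settles $l=0$. For $l\ge1$, the drift before the next $l$-time adds at most $3\delta_lb_j$. This is at most $3\sqrt c\,b_j/\delta_l$, because $\delta_l^2\le\sqrt c$. □

**The lottery.** The investor draws one manager $l$, with probability $\pi_l$, and holds $b_{t+1}=h_t^l$ for all $t$.

There is one exception. If he draws $l=0$ and $\delta_0>\epsilon$, he puts all his wealth in a single random stock $J_t$ whose distribution is $h_t^0$. He generates $J_t$ from $J_{t-1}$ by a maximal coupling, so that he changes stock with probability $\frac12\|h_t^0-h_{t-1}^0\|_1$.

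We call this strategy the *ladder portfolio* with target $b$.

**Theorem 3.** *Assume (15), and put $\eta=620\,m\,\epsilon^2\sqrt c\,\lambda$. For every $n$ and every market sequence there is a number $G\ge0$, depending on the sequence and on $b$, such that the ladder portfolio satisfies*

$$E\ln\frac{S_n(b)}{S_n}\le n\eta-G,\tag{18}$$

$$c\,ET_n\le c+n\Big(\frac{c\epsilon}4+\eta\Big)+G .\tag{19}$$

**Remarks:** The number $G$ can be large in a trending market. It cancels when the two inequalities are added.

**Proof:** Let $M_l$ be the number of times level $l$ fires up to time $n$, and put

$$G=2\sqrt c\sum_{l=1}^LM_l\delta_l^2 .$$

*Wealth.* Equation (17) with $l=0$ says that $Eb_{t+1}=b+v_t$. Lemma 3 gives $\pi_l\|h_t^l-b\|_1^2\le121\sqrt c$ for every $l$. In the exceptional case $\pi_0=121\sqrt c$, and a single stock is within $\ell_1$ distance $2$ of $b$. In both cases,

$$E\|b_{t+1}-b\|_1^2\le121(L+4)\sqrt c\le605L\sqrt c .$$

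Put $\tilde x_t=x_t/(b\cdot x_t)$. Then $0\le\tilde x_{tj}-1-\ln\tilde x_{tj}\le\epsilon^2$. Since the coordinates of $v_{t-1}$ sum to zero,

$$v_{t-1}\cdot\tilde x_t\ge v_{t-1}\cdot y_t-\alpha\sqrt m\,\epsilon^2 .$$

So (7) gives

$$E\ln\frac{S_n}{S_n(b)}\ge\sum_{t=1}^nv_{t-1}\cdot y_t-n\epsilon^2\sqrt c\,(4\sqrt m+605L).\tag{20}$$

By the definition of the clocks,

$$2U_{t-1}^l\cdot y_t=|U_{t-1}^l+y_t|^2-|U_{t-1}^l|^2-|y_t|^2\ge|U_t^l|^2-|U_{t-1}^l|^2+\delta_l^2\,\mathbf 1\{l\text{ fires at }t\}-\frac{m\epsilon^2}4 .$$

Sum over $t$ and $l$, and multiply by $\alpha/2$. The result is

$$\sum_{t=1}^nv_{t-1}\cdot y_t\ge G-\tfrac12\,nmL\epsilon^2\sqrt c .$$

With (20), $m\ge2$ and $L\le2\lambda$, this proves (18).

*Trades.* Day 1 contributes one trade. After that, manager $l\ge1$ trades at most $\sum_{k\ge l}M_k$ times. There are at most $\sum_{k\ge1}M_k$ positive $1$-times, and we charge manager $0$ one trade at each. The expected number of all these trades after day 1 is at most

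$$\sum_{k=1}^LM_k\sum_{l=0}^k\pi_l\le\frac4{3\sqrt c}\sum_{k=1}^LM_k\delta_k^2\le\frac Gc .$$

It remains to count the trades made under manager $0$ at times $t$ that are not $1$-times. If $\delta_0=\epsilon$, each such time contributes at most $\pi_0=\epsilon^2/\sqrt c$. If $\delta_0>\epsilon$, it contributes $\frac12\pi_0\|h_t^0-h_{t-1}^0\|_1$. By (17),

$$\pi_0(h_t^0-h_{t-1}^0)=\alpha Ly_t-\sum_{k\ge1}\pi_k(h_{t-1}^k\circ x_t-h_{t-1}^k).$$

By (6) and $\|y_t\|_1\le m\epsilon/2$, the contribution is at most $\epsilon/4+mL\epsilon\sqrt c$. Since $c\le\epsilon$, in both cases $c$ times the contribution is at most $c\epsilon/4+\eta$. This proves (19). □

## 7 Main Theorem.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $m\ge2$, $0<\epsilon\le1$ and $c>0$,*

$$\frac{\psi}{C}\le\Lambda(\epsilon,c)\le Cm^2\psi,\qquad\psi=\min\big\{c,\ \epsilon^2\sqrt c\,\lambda+c\epsilon,\ \epsilon^2\big\},\tag{21}$$

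*where $\lambda=\ln(2+c/\epsilon^4)$. If $c\le\epsilon^4/320$, then $\Lambda=c$. If $c\le\epsilon/2$, then*

$$\frac c2\tanh\frac\epsilon2\ \le\ \Lambda(\epsilon,c)\ \le\ \frac{c\epsilon}4+Cm^2\epsilon^2\sqrt c\,\lambda .\tag{22}$$

**Proof:** We first prove the upper bound in (22), for all $c>0$. Suppose that $c$ satisfies (15). Draw targets by Lemma 2 with $\beta=c^{1/4}$, and run a fresh ladder portfolio in each epoch. Add (18) and (19) over the epochs. The restarts cost $o(n)$, so

$$\Lambda\le c\epsilon/4+2\eta+4m^2\epsilon^2\sqrt c .$$

If (15) fails, Proposition 1 suffices:

- If $c\le\epsilon^4$, then $\Lambda\le c\le\epsilon^2\sqrt c$.
- If $c>\epsilon$, then $\Lambda\le\epsilon^2/8\le c\epsilon/4$.
- If $c>\min\{10^{-8},m^{-4}\}$, then $\Lambda\le\epsilon^2/8\le10^4m^2\epsilon^2\sqrt c$.

Since $\lambda\ge\ln2$, the upper bound in (22) holds in every case. Together with Proposition 1, it gives the upper bound in (21).

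The lower bound in (22) is Theorem 1. The equality $\Lambda=c$ follows from Propositions 1 and 4.

Finally consider the lower bound in (21). If $c\le\epsilon^4$, Proposition 4 gives $\Lambda\ge c/320$. If $c\ge\epsilon/2$, then Theorem 1 and monotonicity in $c$ give $\Lambda\ge\epsilon^2/9$. In between, Theorem 1, Proposition 4 and Theorem 2 give, respectively,

$$c\epsilon\le5\Lambda,\qquad\epsilon^2\sqrt c\le7000\Lambda,\qquad\epsilon^2\sqrt c\,\ln(c/\epsilon^4)\le2700\,(\Lambda+3\epsilon^2\sqrt c).$$

In this range $\lambda\le\ln3+\ln(c/\epsilon^4)$, and so $\psi\le C\Lambda$. □

**Remarks:** The last term of (22) is $o(c\epsilon)$ when $m$ is fixed, $\epsilon\to0$ and $\epsilon^2\ln^2(1/\epsilon)\ll c\le\epsilon/2$. This proves (4).

## 8 Independent Markets.

For comparison, we give a discrete-time form of the known square root law. Let $X_1,X_2,\dots$ be i.i.d. with known distribution $F$ and range at most $\epsilon$. Let $b$ achieve $W^*(F)=\max_{h\in B}E\ln(h\cdot X_1)$.

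**Proposition 5** (*Square root law*)**:** Restoring $b$ once every $k=\lceil\sqrt{8c}/\epsilon^2\rceil$ days gives an expected growth rate, after fees, of at least $W^*(F)-\epsilon^2\sqrt{c/2}$.

**Proof:** Put $\tilde X_t=X_t/(b\cdot X_t)$. Optimality gives $E\tilde X_{tj}=1$ whenever $b_j>0$. After $s$ days without a trade the holdings are $h=b\circ P$, where $P=\tilde X_1\cdots\tilde X_s$. Since $E(b\cdot P)=1$, Pinsker's inequality, Jensen's inequality and (5) give

$$E\|h-b\|_1^2\le2E[\ln(b\cdot P)-b\cdot\ln P]\le s\epsilon^2/4 .$$

On the next day the linear term in (7) has mean zero, so the expected shortfall is at most $s\epsilon^4/4$. The average loss per day, with the fee, is at most $(k-1)\epsilon^4/8+c/k\le\epsilon^2\sqrt{c/2}$. □

The market in Proposition 4 is i.i.d., so this order is sharp for $\epsilon^4\le c\le1$. The table shows the orders of the worst-case losses for three fees, with $m$ fixed and $\epsilon\to0$.

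| Fee $c$ | i.i.d. market | Arbitrary market, randomized | Arbitrary market, deterministic |
|---|---|---|---|
| $\epsilon^3$ | $\epsilon^{7/2}$ | $\epsilon^{7/2}\ln(1/\epsilon)$ | $\epsilon^3$ |
| $\epsilon^2$ | $\epsilon^3$ | $\epsilon^3\ln(1/\epsilon)$ | $\epsilon^2$ |
| $\epsilon^{3/2}$ | $\epsilon^{11/4}$ | $\epsilon^{5/2}$ | $\epsilon^2$ |

## 9 A Budget of Trades.

Now let trading be free, but permitted on only a fraction $p\in(0,1]$ of the days. Define

$$\Gamma(\epsilon,p)=\limsup_{n\to\infty}\frac1n\ \inf\ \sup_{x_1,\dots,x_n}E\ln\frac{S_n^*}{S_n},$$

where the infimum is over strategies that always have $T_n\le pn$. By Proposition 3, deterministic strategies lose at least $(1-p)\ln\cosh(\epsilon/2)$ per day.

**Theorem 5.** *There is an absolute constant $C$ such that, for all $m\ge2$, $0<\epsilon\le1$ and $0<p\le1$,*

$$\Big|\Gamma(\epsilon,p)-\frac{\epsilon^2}8\Big(1-\frac{4p}\epsilon\Big)^{+}\Big|\le Cm^2\epsilon^{5/2}\ln\frac2\epsilon .$$

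**Proof:** For every $c>0$ we have $\Gamma\ge\Lambda(\epsilon,c)-cp$. Letting $c\to0$ gives $\Gamma\ge0$. Taking $c=\epsilon/2$ in Theorem 1 gives $\Gamma\ge\epsilon^2/8-p\epsilon/2-\epsilon^4/96$. This proves the lower bound.

For the upper bound put $c=\epsilon/2$. If this $c$ violates (15), then $\epsilon/2>\min\{10^{-8},m^{-4}\}$, and the buy-and-hold bound $\Gamma\le\epsilon^2/8$ suffices.

Otherwise draw targets by Lemma 2, with $\beta=c^{1/4}$ and $k=\lceil\sqrt n\rceil$. Keep a tally of trades, always counting the first day of an epoch as one. Call an epoch *active* if the tally at its start is at most $pn-2k$. In an active epoch run the ladder portfolio. In any other epoch buy the target and hold it. For large $n$ this guarantees $T_n\le pn$.

Let $D_i$ be the expected log shortfall in epoch $i$ relative to its target, conditional on that target and on the earlier epochs. Let $A$ be the number of days in active epochs, and let $G_i$ be the number supplied by Theorem 3 for active epoch $i$. By (18) and (5),

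$$\sum_iD_i\le A\eta-\sum_{i\ \rm active}G_i+(n-A)\frac{\epsilon^2}8 .\tag{23}$$

If $A=n$, the right side is at most $n\eta$.

Let $T'$ be the tally from the active epochs. Let $Z$ be $T'$ minus the sum of the conditional means of the tallies of those epochs. Then $Z$ is a sum of at most $k$ martingale differences, each bounded by $k$, so $E|Z|\le k^{3/2}=o(n)$. By (19),

$$c(T'-Z)\le ck+A\Big(\frac{\epsilon^2}8+\eta\Big)+\sum_{i\ \rm active}G_i .$$

If $A<n$, then $T'>pn-2k$, and we substitute this inequality into (23). In either case,

$$\sum_iD_i\le n\Big(\frac{\epsilon^2}8-cp\Big)^++2n\eta+c(3k+|Z|).$$

Take expectations and add the loss from Lemma 2. Since $c=\epsilon/2$ and $\lambda\le3\ln(2/\epsilon)$, the theorem follows. □

Thus, for fixed $m$ and $\epsilon\to0$, the loss is $o(\epsilon^2)$ exactly when $p\ge(1-o(1))\,\epsilon/4$.

## 10 Concluding Remarks.

In an i.i.d. market, an occasional return to the recommended portfolio achieves the best worst-case order of loss. On arbitrary sequences it does not, however the dates are chosen. On the alternating market $z_t=(-1)^t\epsilon/2$, a holding period that starts from equal weights earns at most $\ln\cosh(\epsilon/2)\le\epsilon^2/8$, so any larger fee consumes the gain. The ladder portfolio avoids this by making rare trades that go well past the target.

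The market must not react to the investor's lottery. If it can see his holdings, the proof of Proposition 3 applies to every outcome of $\omega$, and the deterministic lower bound returns.

Our constants are large, and we make no claim about performance at realistic fees and horizons. We have not found the sharp constant in front of $\epsilon^2\sqrt c\,\ln(c/\epsilon^4)$, and we do not know whether the factor $m^2$ in Theorem 4 can be removed. The leading constants in (2), (4) and Theorem 5 are the same for every fixed number of stocks.
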